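\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bt}{\mathbf t}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\ii}{\mathrm i}

\title{Exact Wasserstein Asymptotics for\\ Gaussian Process Sampling with Sparse Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample paths of a Gaussian process (GP) are often drawn from an inducing points approximation, whose accuracy is measured by a Wasserstein distance. For product Mat\'ern kernels of smoothness $\nu$ and a sparse grid of $n$ points in dimension $d\ge2$, Chen and Tuo bounded this distance by $O(n^{-\nu}(\log n)^{(\nu+2)(d-1)+d+1})$. We replace the bound by an asymptotic equivalence. For all $p,q\in[1,\infty)$, the $p$-Wasserstein distance over $L_q$ is asymptotic to a constant times $n^{-\nu}(\log n)^{(\nu+1/2)(d-1)}$. The constant does not depend on $p$, and depends on $q$ only through the $L_q$ norm of a standard normal variable. One linear coupling is asymptotically optimal for all $p$ and $q$. We locate the constant within a factor of two, and show that it is smaller than the constant of the kriging error by a factor exponential in $d$, whose base we compute.
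\end{abstract}

\section{Introduction}

\textit{Gaussian processes} (GPs) are standard models for unknown functions in spatial statistics, computer experiments and machine learning. Thompson sampling and the propagation of uncertainty require whole sample paths of a GP. Exact sampling by Cholesky factorization has cubic cost, so paths are usually drawn from a finite rank substitute, built from inducing points \citep{QR05}, random features \citep{RR07}, or both \citep{W20}. What matters to the user of such a sampler is the distance between the law it produces and the law of the GP.

This article concerns the substitute studied by \citet{CT24}, who place $n$ inducing points on a sparse grid in $[0,1]^d$. For a product Mat\'ern kernel of smoothness $\nu$, their Theorem A.3 uses the sampling inequalities of \citet{RW17} to bound the $2$-Wasserstein distance over $L_q$, $1\le q<\infty$, by
\begin{equation}\label{eq:old}
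O\big(n^{-\nu}(\log n)^{(\nu+2)(d-1)+d+1}\big).
\end{equation}
Smaller logarithmic exponents are known in neighboring problems. Worst case bounds for Mat\'ern interpolation have the exponent $(\nu+1)(d-1)$ \citep{NTW18,T20}; see \citet{GHM25} and \citet{AT26} for recent developments. The average case theory of Smolyak's algorithm gives the exponent $(\nu+\frac12)(d-1)$ for the root mean square error in $L_2$ \citep{WW95,R00}. This order matches the tail of the eigenvalues of a tensor product covariance \citep{KNN08} and the average widths of periodic fields in $L_q$, $1<q<\infty$ \citep{CF04}. In the uniform norm, \citet{BNU26} recently found the sharp orders of the related entropy and small ball problems. Thus the exponent $(\nu+\frac12)(d-1)$ is the one to expect, and we do not claim it as new.

The upper bounds that this literature gives for the Wasserstein distance all use one coupling, in which the GP is paired with its own kriging predictor. In $L_2$ this is the trace bound of \citet{KLMU20}. The Wasserstein distance, however, is an infimum over all couplings, including non-Gaussian ones, and no general formula for it is available unless $p=q=2$. To our knowledge its asymptotic behavior for sparse grids has not been determined beyond the order, even in that case. We make the following contributions:
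\begin{itemize}
\item For all $\nu>0$, $d\ge2$ and $p,q\in[1,\infty)$, we prove that the distance divided by $n^{-\nu}(\log n)^{(\nu+1/2)(d-1)}$ converges to a positive limit, and we find exactly how the limit depends on $p$, $q$ and the lengthscale (Theorem~\ref{thm:main}).
\item We show that the linear map that is optimal for $p=q=2$ is asymptotically optimal among all couplings for every $p$ and $q$, including $p=q=1$.
\item We prove that the kriging coupling is never asymptotically optimal. Its leading constant is too large by a factor exponential in $d$, with an explicit base (Theorem~\ref{thm:const}). Hence no estimate of the kriging error, however sharp, yields our upper bound.
\end{itemize}

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:main} describes the coupling and the results, and Section~\ref{sec:conc} concludes. Formal statements and complete proofs are in Appendix~\ref{sec:theorems}.

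\section{Background}\label{sec:back}

\subsection{Assumptions}
Let $Z$ be a centered GP on $\Omega=[0,1]^d$ with kernel $K(x,y)=\prod_{j=1}^dK_0(x_j,y_j)$. Here $K_0$ is the Mat\'ern kernel with variance one, smoothness $\nu>0$ and lengthscale $\omega>0$. With $s=\nu+\frac12$, it has the representation \citep{S99}
\begin{equation}\label{eq:matern}
K_0(x,y)=c_0\int_\R\frac{e^{2\pi\ii\xi(x-y)}}{(\kappa^2+\xi^2)^{s}}\,d\xi,\qquad
\kappa=\frac{\sqrt{2\nu}}{2\pi\omega},\qquad c_0=\frac{\kappa^{2\nu}\Gamma(s)}{\sqrt\pi\,\Gamma(\nu)}.
\end{equation}
The reproducing kernel Hilbert space (RKHS) of $K_0$ is the Sobolev space $H^s(0,1)$, with an equivalent norm. The RKHS of $K$ is its $d$-th tensor power, with norm $\|\cdot\|_K$. We identify kernels with integral operators on $L_2$.

\subsection{Inducing points approximation}
For a finite set $\cU\subset\Omega$, the inducing points approximation is
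\[
\hat Z(x)=K(x,\cU)K(\cU,\cU)^{-1}Z(\cU).
\]
We denote its covariance by $\hat K$, and call the pair $(Z,\hat Z)$ the \textit{kriging coupling}. The covariance of $Z-\hat Z$ is $D=K-\hat K\ge0$. For $p,q\in[1,\infty)$, the Wasserstein distance is
\[
W_{p,q}(Z,\hat Z)=\inf\big(\E\|Z-Y\|_{L_q}^p\big)^{1/p},
\]
where the infimum is over all couplings $(Z,Y)$ in which $Y$ has the law of $\hat Z$. Both laws live on continuous functions, so the set of couplings does not depend on $q$.

\subsection{Sparse grids}
Put $\cU_t=\{i2^{-t}:1\le i<2^t\}$. Multi-indices $\bt=(t_1,\dots,t_d)$ have positive integer entries, and $|\bt|=\sum_jt_j$. As in \citet{CT24}, the inducing points form the sparse grid
\[
\cU(\eta,d)=\bigcup_{|\bt|=\eta}\cU_{t_1}\times\dots\times\cU_{t_d},\qquad \eta\ge d.
\]
Its size is
\begin{equation}\label{eq:size}
n=\sum_{|\bt|\le\eta}2^{|\bt|-d}\sim2^{\eta+1-d}\frac{\eta^{d-1}}{(d-1)!}.
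\end{equation}
Let $V_t$ be the span of $K_0(\cdot,u)$, $u\in\cU_t$. The conditional covariance $R_t$ of the univariate process given its values on $\cU_t$ is the reproducing kernel of $V_t^\perp$. So $A_t=R_{t-1}-R_t$ is the reproducing kernel of $V_t\ominus V_{t-1}$. The span of $K(\cdot,u)$, $u\in\cU(\eta,d)$, is the orthogonal sum of the spaces $\bigotimes_j(V_{t_j}\ominus V_{t_j-1})$ over $|\bt|\le\eta$. This well known fact \citep{WW95,P14} gives
\begin{equation}\label{eq:layers}
K=\sum_{\ell\ge d}B_\ell,\qquad \hat K=\sum_{d\le\ell\le\eta}B_\ell,\qquad B_\ell=\sum_{|\bt|=\ell}\bigotimes_{j=1}^dA_{t_j}.
\end{equation}

\section{Optimal coupling with sparse grids}\label{sec:main}

\subsection{Rate}
\paragraph{The coupling}
There is a finite rank operator $0\le T\le I$ with $TKT=\hat K$. Then $TZ$ has the law of $\hat Z$, and $(Z,TZ)$ is the classical optimal coupling for $p=q=2$ \citep{DL82,G90}. That $\hat K\le K$ makes $T$ a contraction is also known; see \citet[Proposition 26]{GLS25} for matrices. The operator $T$ serves only in the analysis, and the sampler is unchanged.

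\paragraph{Asymptotic formula}
Let $\zeta$ be a standard normal variable, let $\gamma_q=(\E|\zeta|^q)^{1/q}$, and put
\begin{equation}\label{eq:rate}
\cR(n)=c_0^{d/2}\,(2^{d-1}n)^{-\nu}\left(\frac{(\log_2n)^{d-1}}{(d-1)!}\right)^{\nu+1/2}.
\end{equation}
Theorem~\ref{thm:main} states that for $d\ge2$ there is $w_{\nu,d}\in(0,\infty)$, depending only on $\nu$ and $d$, such that
\begin{equation}\label{eq:main}
W_{p,q}(Z,\hat Z)\sim\big(\E\|Z-TZ\|_{L_q}^p\big)^{1/p}\sim\gamma_q\,w_{\nu,d}\,\cR(n)\qquad\text{for all }p,q\in[1,\infty)
\end{equation}
as $\eta\to\infty$. In particular, \eqref{eq:old} exceeds the true order by $(\log n)^{(5d-1)/2}$.

\paragraph{Method}
The displacement $G=Z-TZ$ has no tensor product structure, because $T$ is defined through operator square roots. We place $K$ and $\hat K$ in an algebra of operator sequences that is closed under functional calculus. The construction is modeled on generalized locally Toeplitz sequences \citep{GS17}, with generators suited to sparse grids. The passage to these generators uses a form of the screening effect \citep{S02}. We deduce that $G$ has asymptotically constant variance and weak correlations, which gives the upper bound. A related count of correlations for sums of dyadic atoms appears in \citet{BNU26}.

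For the lower bound we test an arbitrary difference $Z-Y$ against a nonlinear function of $G$. The linear part of this function is controlled by the optimality of $T$ in $L_2$. After a uniformly small correction, the rest is almost orthogonal to both $Z$ and $Y$, whatever the coupling. The correction is built by repeated truncation, an idea used by \citet{LV10} to compute Kashin representations.

\subsection{Constant}
\paragraph{Explicit bounds}
Let $f(\xi)=|\xi|^{-2s}$ for $\xi\ne0$ and $f(0)=0$. Put $F_z(\xi)=\sum_{l\in\Z}f(\xi+l)^z$, a sum of two Hurwitz zeta functions. For integers $k\ge0$ and real $\theta,\varphi$, define
\begin{align}
\alpha_\nu&=(4^\nu-1)\int_0^1\Big(F_1-\frac{F_2}{F_1}\Big)d\xi,\qquad
J_k(\theta)=\int_0^1\frac{F_1(\xi)F_2(\xi)-|F_{3/2+\ii\theta}(\xi)|^2}{2^{2sk}F_1(\xi)F_1(2^k\xi)}\,d\xi,\label{eq:alpha}\\
g(\theta,\varphi)&=\alpha_\nu-|2^\nu-e^{\ii\varphi}|^2\sum_{k\in\Z}2^{-\nu|k|}J_{|k|}(\theta)e^{\ii k\varphi},\qquad \beta_\nu=g(0,0),\label{eq:g}\\
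H_{\nu,d}&=\frac1{2\pi}\int_\R\int_{-\pi}^{\pi}\frac{g(\theta,\varphi)^d}{|2^\nu-e^{\ii\varphi}|^2\cosh\pi\theta}\,d\varphi\,d\theta.\label{eq:H}
\end{align}
Theorem~\ref{thm:const} shows that $\frac12H_{\nu,d}^{1/2}\le w_{\nu,d}\le H_{\nu,d}^{1/2}$.

\paragraph{Comparison with kriging}
The same theorem shows that $0<\beta_\nu<\alpha_\nu$ and that, for all $d\ge2$ and $p,q\in[1,\infty)$,
\begin{equation}\label{eq:gap}
\frac{c_\nu}{\sqrt d}\Big(\frac{\beta_\nu}{\alpha_\nu}\Big)^{d/2}\le
\lim_{\eta\to\infty}\frac{W_{p,q}(Z,\hat Z)}{(\E\|Z-\hat Z\|_{L_q}^p)^{1/p}}
\le\Big(\frac{\beta_\nu}{\alpha_\nu}\Big)^{d/2},
\end{equation}
where $c_\nu>0$ depends only on $\nu$. The gap has a simple origin. Write $D=K^{1/2}QK^{1/2}$, where $Q$ is an orthogonal projection, and use an eigenbasis of $K$ with eigenvalues $\mu_i$. The mean square kriging error is the sum of $|Q_{ij}|^2$ weighted by the arithmetic means of $\mu_i$ and $\mu_j$. Up to a factor of four, $W_{2,2}^2$ is the same sum weighted by their harmonic means.

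\section{Conclusion}\label{sec:conc}
We have determined the leading term of the Wasserstein error of sparse grid sampling, over the whole range of $\nu$, $d$ and $q$ in the theorem of \citet{CT24} and for every $p$. A single number $w_{\nu,d}$ governs all these distances, and the sampled law is closer to the target than the kriging error indicates. Some questions remain. We have no closed form for $w_{\nu,d}$ and no rate for the convergence in \eqref{eq:main}. The comparison \eqref{eq:gap} takes $n\to\infty$ at fixed $d$, so it says nothing about small grids in high dimension. We do not treat $q=\infty$.

\appendix
\section{Theorems}\label{sec:theorems}

\paragraph{Notation}
In the proofs we divide $K_0$ by $c_0$, which divides all distances by $c_0^{d/2}$. For $\ell\ge1$ put
\[
\lambda_\ell=2^{-2s\ell},\quad N_\ell=\frac{2^\ell\ell^{d-1}}{(d-1)!},\qquad \lambda=\lambda_\eta,\quad N=N_\eta,\quad \sigma^2=\lambda N.
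\]
By \eqref{eq:size}, $c_0^{d/2}\sigma\sim\cR(n)$. For an operator, $\|X\|$ is the operator norm and $\|X\|_r$ is the Schatten norm. For a random function, $\|Y\|_*=(\E\|Y\|_{L_2}^2)^{1/2}$. Implied constants may depend on $\nu,\omega,d$ and on objects declared fixed, but not on $\eta$.

We use two standard facts repeatedly. Douglas' lemma says that $0\le X\le Y$ implies $X=Y^{1/2}CY^{1/2}$ for some $0\le C\le I$. Gaussian concentration says that if $U$ is a centered Gaussian element of $L_2$ with covariance $X$, and $\Phi$ is a $1$-Lipschitz functional, then $\mathbb P(|\Phi(U)-\E\Phi(U)|>y)\le2\exp(-y^2/(2\|X\|))$.

\paragraph{A periodic model}
Let $e_k(x)=e^{2\pi\ii kx}$ and define $K_0^\circ e_k=f(k)e_k$. Put $R_0^\circ=K_0^\circ$. For $t\ge1$, let $R_t^\circ$ be the corresponding conditional covariance given the values on $2^{-t}\Z$. Define $A_t^\circ,B_\ell^\circ,K^\circ,\hat K^\circ,D^\circ$ as in Section~\ref{sec:back}, through \eqref{eq:layers}. Both $A_t$ and $A_t^\circ$ have rank at most $2^t$. The three lemmas of the next subsection hold for both models and all $d\ge1$. In them we restrict to the closure of the range of $K$, so that $K$ is injective.

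\subsection{Covariance estimates}

Let $\Pi_\ell$ be the spectral projection of $K$ for the eigenvalues greater than $\lambda_\ell$.

\begin{lemma}\label{lem:diag}
If $0\le X\le4K$ and $\|X\|\le L\lambda_\ell$ with $L\ge1$, then $\sup_xX(x,x)\lesssim L\lambda_\ell N_\ell$. Moreover, uniformly over integers $|i|<\eta$,
\begin{equation}\label{eq:proj}
\rank\Pi_{\eta+i}\le\sup_x\Pi_{\eta+i}(x,x)\lesssim2^iN,\qquad \tr K(I-\Pi_{\eta+i})\lesssim2^{-2\nu i}\sigma^2.
\end{equation}
\end{lemma}

\begin{proof}
Take an extension operator from $(0,1)$ to $\R$ that is bounded on both $L_2$ and $H^s$, and apply its $d$-th tensor power to a function $u$ in the RKHS. Fourier inversion and the Cauchy--Schwarz inequality give
\[
|u(x)|^2\lesssim\big(\|u\|_{L_2}^2+\lambda_\ell\|u\|_K^2\big)\int_{\R^d}\frac{d\xi}{1+\lambda_\ell\prod_j(1+\xi_j^2)^s}.
\]
Splitting into dyadic boxes bounds the integral by a multiple of $\sum_{i\ge1}i^{d-1}2^i\min\{1,2^{2s(\ell-i)}\}\lesssim N_\ell$. In the periodic model, Fourier series give the same inequality.

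By Douglas' lemma, each $u$ in the unit ball of the RKHS of $X$ has $\|u\|_K\le2$. It also has $\|u\|_{L_2}^2\le\|X\|$. Since $X(x,x)$ is the supremum of $|u(x)|^2$ over this ball, the first claim follows. For \eqref{eq:proj}, apply it to $\lambda_\ell\Pi_\ell$ and to $K(I-\Pi_\ell)$ with $\ell=\eta+i$.
\end{proof}

For multi-indices $\bt^1,\dots,\bt^r$, write $\osc=\sum_j(\max_it^i_j-\min_it^i_j)$. Summing first over $\bt^2,\dots,\bt^r$ shows that, for fixed $r$ and $c>0$,
\begin{equation}\label{eq:count}
\sum_{|\bt^1|=\dots=|\bt^r|=\ell}2^{-c\osc}\lesssim\ell^{d-1}.
\end{equation}

\begin{lemma}\label{lem:schatten}
We have $\|R_t\|\lesssim2^{-2st}$ and $R_t(x,x)\lesssim2^{-2\nu t}$. For each fixed integer $r\ge1$, we have $\|B_\ell\|_r\lesssim\lambda_\ell N_\ell^{1/r}$ and $\|D\|_r\lesssim\lambda N^{1/r}$.
\end{lemma}

\begin{proof}
Let $m=\lceil s\rceil$. The Sobolev--Slobodeckij seminorm of order $s$ vanishes only on polynomials of degree less than $m$. By compactness, it dominates a multiple of the $L_2$ norm for functions on $[0,m+1]$ that vanish at $1,\dots,m$. Rescale this inequality and sum it over the intervals $2^{-t}[i,i+m+1]\subset[0,1]$. We get $\|u\|_{L_2}\lesssim2^{-st}\|u\|_{H^s}$ for $u$ vanishing on $\cU_t$; for the finitely many small $t$ this is trivial. This bounds $\|R_t\|$, and Lemma~\ref{lem:diag} with $d=1$ bounds $R_t(x,x)$.

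The trace of a product is at most the product of the norms times the least rank. Also $\sum_j\min_it_j^i\le\ell-\osc/r$ when all $|\bt^i|=\ell$. Hence \eqref{eq:count} gives
\[
\tr B_\ell^r\lesssim\lambda_\ell^r\,2^\ell\sum2^{-\osc/r}\lesssim\lambda_\ell^rN_\ell.
\]
Summing $\|B_\ell\|_r$ over $\ell>\eta$ proves the last bound, since $2s>1$.
\end{proof}

Let $\mu_i$ be the eigenvalues of $K$. Matrix entries below refer to an orthonormal eigenbasis. Put
\[
M=(K^{1/2}\hat KK^{1/2})^{1/2},\qquad \cH=\sum_{i,j}\frac{2|D_{ij}|^2}{\mu_i+\mu_j}.
\]

\begin{lemma}\label{lem:transport}
There is a finite rank operator $0\le T\le I$ with $K^{1/2}TK^{1/2}=M$ and $TKT=\hat K$. Let $S=I-T$, let $G=SZ$, and let $\Sigma=SKS$ be the covariance of $G$.
\begin{enumerate}
\item[(a)] Every coupling $(Z,Y)$ satisfies $\E\langle Z-Y,G\rangle\ge\tr\Sigma$.
\item[(b)] $\Sigma\le4K$, $\|\Sigma\|_r\le\|D\|_r$ for $r\ge1$, and $\tr K\Sigma\le\|D\|_2^2$.
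\item[(c)] $\cH/4\le\tr\Sigma\le\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
The square root is operator monotone, so $M\le K$. Douglas' lemma gives $T$, which has finite rank because $M$ does. Squaring $M$ and using injectivity of $K$ gives $TKT=\hat K$.

(a) Let $V$ be the range of $T$, and let $C=(T|_V)^{-1}-I\ge0$ on $V$. The difference $v=TZ-Y$ lies in $V$, so $\langle v,G\rangle=\langle v,CTZ\rangle$. Since $TZ$ and $Y$ have the same law,
\[
\E\langle v,CTZ\rangle=\tfrac12\E\langle v,Cv\rangle\ge0.
\]
Now use $Z-Y=G+v$.

(b) From $G=Z-TZ$ we get $\Sigma\le2K+2\hat K\le4K$. Iterate $K=D+TKT$ and note that $\|ST^k\|\to0$. This gives $\Sigma=\Phi(D)$, where $\Phi(X)=\sum_{k\ge0}ST^kXT^kS$. Since $\sum_kS^2T^{2k}\le I$, every projection $P$ of rank $m$ has $0\le\Phi(P)\le I$ and $\tr\Phi(P)\le m$. Hence $\tr P\Sigma=\tr\Phi(P)D$ is at most the sum of the $m$ largest eigenvalues of $D$. This weak majorization implies $\|\Sigma\|_r\le\|D\|_r$. Finally, $SK+KS=D+\Sigma$, so
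\[
\tr K\Sigma=\sum_{i,j}\mu_i\mu_j|S_{ij}|^2=\sum_{i,j}\frac{\mu_i\mu_j}{(\mu_i+\mu_j)^2}|(D+\Sigma)_{ij}|^2\le\tfrac14\|D+\Sigma\|_2^2\le\|D\|_2^2.
\]

(c) For bounded self-adjoint $X$ we have $\tr XKX=\frac12\sum_{i,j}(\mu_i+\mu_j)|X_{ij}|^2$. Hence $\cH^{1/2}$ is the supremum of $\tr XD/(\tr XKX)^{1/2}$ over such $X\ne0$. Taking $X=S$ and using $\tr SD=\tr S^2(I+T)K\ge\tr\Sigma$ gives $\tr\Sigma\le\cH$. Conversely, $D=SK+TKS$, so
\[
|\tr XD|\le\big(\|K^{1/2}X\|_2+\|XTK^{1/2}\|_2\big)\|SK^{1/2}\|_2\le2(\tr XKX)^{1/2}(\tr\Sigma)^{1/2}.\qedhere
\]
\end{proof}

\subsection{An algebra of sparse grid operators}

A \textit{symbol} is a finite family $a=(a_l)$, indexed by dyadic rationals, with $a_l\in C_c^\infty(\R\setminus\{0,-l\})$. On complex $L_2(0,1)$ define
\begin{equation}\label{eq:op}
\Op_t(a)e_k=\sum_la_l(2^{-t}k)\,e_{k+2^tl}
\end{equation}
if all the numbers $2^tl$ are integers, and $\Op_t(a)=0$ otherwise. For a fixed symbol, this operator has norm $O(1)$. Both it and its adjoint annihilate $e_k$ unless $|k|\asymp2^t$. Its kernel is $O(2^t)$ in the uniform norm and $O(2^{t/2})$ in $L_2$. For fixed $i\in\Z$ and large $t$, the operators $\Op_t(a)^*$, $\Op_t(a)\Op_t(b)$ and $\Op_{t+i}(a)$ equal $\Op_t$ of the respective symbols
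\begin{equation}\label{eq:calculus}
\overline{a_{-l}(\xi+l)},\qquad\sum_{l'}a_{l-l'}(\xi+l')b_{l'}(\xi),\qquad a_{2^{-i}l}(2^{-i}\xi).
\end{equation}

We consider sequences, indexed by $\eta$, of compact operators on $L_2(\Omega)$. Let $\cE$ be the linear span of the sequences
\begin{equation}\label{eq:elem}
\sum_{|\bt|=\eta}\bigotimes_{j=1}^d\Op_{t_j}(a^j),
\end{equation}
where $a^1,\dots,a^d$ are fixed symbols. A sequence is \textit{$\epsilon$-small} if, for all large $\eta$, it is the sum of an operator of norm at most $\epsilon$ and an operator of rank at most $\epsilon N$. This holds whenever $\|X\|_r^r\le\epsilon^{r+1}N$ for large $\eta$. Two sequences are \textit{equivalent} if their difference is $\epsilon$-small for every $\epsilon>0$. Let $\cA$ be the set of sequences $X$ such that, for every $\epsilon>0$, some $E\in\cE$ makes $X-E$ $\epsilon$-small. Call a sequence \textit{tame} if it is self-adjoint, has norm $O(1)$ and has rank $O(N)$.

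\begin{lemma}\label{lem:algebra}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] $\cA$ is closed under linear combinations, adjoints and products. If $X\in\cA$ is self-adjoint and $h:\R\to\R$ is continuous with $h(0)=0$, then $h(X)\in\cA$. All these operations respect equivalence.
\item[(b)] If $X\in\cA$ is tame and $\epsilon>0$, then some $E\in\cE$ satisfies $\|X-E\|_1+\|X-E\|_2^2\le\epsilon N$ for large $\eta$. Equivalent tame sequences differ by $o(N)$ in trace norm.
\item[(c)] If $d\ge2$ and $X\in\cA$ is tame, then $X(x,x)/N$ converges to a constant in $L_1(\Omega)$, and
\[
N\iint\min\big\{|X(x,y)/N|^2,\,|X(x,y)/N|^4\big\}\,dx\,dy\to0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Two summands in \eqref{eq:elem} act on disjoint sets of frequencies unless their multi-indices are a bounded distance apart. So elements of $\cE$ have norm $O(1)$ and rank $O(N)$. In a product of two such sums, only finitely many differences $\bt'-\bt$ contribute. The terms in which some $t_j$ is below a fixed bound have total rank $o(N)$, and \eqref{eq:calculus} applies to all other terms. Thus products and adjoints of elements of $\cE$ lie in $\cE$, up to sequences of norm $O(1)$ and rank $o(N)$.

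(a) Given $X\in\cA$ and $\epsilon>0$, there is $L$ such that $X$ is eventually the sum of an operator of norm at most $L$ and one of rank at most $\epsilon N$. So the product of $X$ with an $\epsilon/(L+1)$-small sequence is $2\epsilon$-small. The claims about products follow from $XY-EE'=(X-E)Y+E(Y-E')$, on choosing first $E$ and then $E'$. If $X$ is self-adjoint, at most $\epsilon N$ of its eigenvalues lie outside $[-L,L]$. Take a polynomial $P$ with $P(0)=0$ and $|P-h|\le\epsilon$ on $[-L,L]$. Then $h(X)-P(X)$ is $\epsilon$-small, so $h(X)\in\cA$. For two equivalent sequences, use a common $L$ and $P$.

(b) Let $L=1+\sup_\eta\|X\|$ and $0<\delta<1$. Choose $E\in\cE$ with $X-E$ $(\delta/2)$-small, and put $E'=(E+E^*)/2$. Then $X-E'$ is $\delta$-small. By Weyl's inequalities, $E'$ has at most $\delta N$ eigenvalues of modulus greater than $L$, and at most $\rank X+\delta N$ of modulus greater than $\delta$. Let $h(u)=\sgn(u)\min\{(|u|-\delta)_+,L\}$. Then $X-h(E')$ is $2\delta$-small, has norm at most $2L$, and has rank $O(N)$ uniformly in $\delta$. Its trace norm and its squared Hilbert--Schmidt norm are therefore $O(\delta N)$.

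Since $E'$ is tame, uniform approximation of $h$ gives a polynomial $P$ with $P(0)=0$ such that $h(E')-P(E')$ satisfies the same two bounds. Finally, $P(E')$ lies in $\cE$ up to a bounded sequence of rank $o(N)$. This proves the first claim. The second holds because a tame $\delta$-small sequence has trace norm $O(\delta N)$.

(c) Let $E$ be the sum \eqref{eq:elem}. Its diagonal is $2^\eta\sum_\bt u_\bt(x)$, where
\[
u_\bt(x)=\prod_{j=1}^d\sum_l\Big(2^{-t_j}\sum_ka^j_l(2^{-t_j}k)\Big)e^{2\pi\ii2^{t_j}lx_j}
\]
for every nonzero summand. These functions are uniformly bounded, and their means tend to $\prod_j\int a_0^j$ as $\min_jt_j\to\infty$. If $u_\bt$ and $u_{\bt'}$ share a nonzero frequency, then $|t_j-t_j'|=O(1)$ for some $j$. There are only $O(\eta^{2d-3})$ such pairs. Hence $E(x,x)/N\to\prod_j\int a_0^j$ in $L_2$.

Next take four univariate kernels of levels $t^1\ge t^2\ge t^3\ge t^4$. Estimate the first two in $L_2$ and the others uniformly. The integral of the modulus of their product is at most a constant times
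\[
2^{(t^1+t^2)/2+t^3+t^4}\le2^{\frac34\sum_it^i-\frac14(t^1-t^4)}.
\]
By \eqref{eq:count}, $\iint|E|^4\lesssim2^{3\eta}\eta^{d-1}$. This is $o(N^3)$ because $d\ge2$.

So (c) holds on $\cE$. It passes to $X$ by (b). For the diagonal, use $\int|(X-E)(x,x)|\,dx\le\|X-E\|_1$. For the double integral, note that $m(u)=\min\{|u|^2,|u|^4\}$ satisfies $m(u+v)\le16(|u|^2+|v|^4)$, and take $u=(X-E)/N$ and $v=E/N$.
\end{proof}

\begin{lemma}\label{lem:member}
The sequences $K/\lambda$ and $\hat K/\lambda$ belong to $\cA$. They are equivalent to $K^\circ/\lambda$ and $\hat K^\circ/\lambda$, respectively.
\end{lemma}

\begin{proof}
\textit{Step 1: kriging from an infinite lattice.} Put $f_h(\xi)=(h^2\kappa^2+\xi^2)^{-s}$ for $h>0$, and $f_0=f$. For $h\ge0$ and $l\in\Z$, let
\[
r_l^h(\xi)=f_h(\xi)\mathbf 1_{l=0}-\frac{f_h(\xi)f_h(\xi+l)}{\sum_{k\in\Z}f_h(\xi+k)}.
\]
Uniformly in $h\ge0$,
\begin{equation}\label{eq:rbound}
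\sum_l|r_l^h(\xi)|=2r_0^h(\xi)\le2\min\Big\{f_h(\xi),\sum_{k\ne0}f_h(\xi+k)\Big\}\lesssim(1+|\xi|)^{-2s}.
\end{equation}
For $\xi\notin\Z$ we have $\sum_l|r_l^h(\xi)-r_l^0(\xi)|\to0$ as $h\to0$. By \eqref{eq:rbound}, this sum also tends to zero in $L_1(\R)$ and in $L_2(\R)$. For a family $a=(a_l)_{l\in\Z}$ write
\[
\check a(x,y)=\sum_l\int_\R a_l(\xi)e^{2\pi\ii((\xi+l)x-\xi y)}\,d\xi.
\]
This kernel is invariant under $(x,y)\mapsto(x+1,y+1)$. Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int_0^1\!\!\int_\R|\check a(x,y)|^2dy\,dx=\sum_l\|a_l\|_{L_2}^2,\qquad\text{and also}\qquad\int_0^1\check a(x,x)\,dx=\int_\R a_0.
\end{equation}
Among measurable $1$-periodic functions $P$, the integral
\begin{equation}\label{eq:pred}
\int_\R|e^{2\pi\ii x\xi}-P(\xi)|^2f_h(\xi)\,d\xi
\end{equation}
is minimized by the weighted mean $P_x(\xi)=\sum_lf_h(\xi+l)e^{2\pi\ii x(\xi+l)}/\sum_lf_h(\xi+l)$. The inner product in $L_2(f_h\,d\xi)$ of the residuals at $x$ and $y$ is $\check r^h(x,y)$. So for $h>0$, $\check r^h$ is the conditional covariance, given the values on $\Z$, of the stationary process with spectral density $f_h$.

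For $h=0$, the minimum $\check r^0(x,x)$ of \eqref{eq:pred} is still the infimum over trigonometric polynomials. Indeed, let $m=\lceil s\rceil$. Lagrange interpolation at $0,\dots,m-1$ gives a trigonometric polynomial $P_*$ with $e^{2\pi\ii x\xi}-P_*(\xi)=O(|\xi|^m)$. Then $P_x-P_*\in L_2([0,1],F_1\,d\xi)$. Trigonometric polynomial multiples of $(1-e^{2\pi\ii\xi})^m$ are dense in this space, because $|1-e^{2\pi\ii\xi}|^{2m}F_1\,d\xi$ is a finite measure on the circle.

\textit{Step 2: screening.} Let $h=2^{-t}$. Dilation identifies $2^{2st}R_t$ with the operator on $L_2(0,2^t)$ whose kernel is $\tilde R_t(x,y)=h^{-2\nu}R_t(hx,hy)$. This is the conditional covariance for the spectral density $f_h$, given the values at $1,\dots,2^t-1$. Hence $\tilde R_t\ge\check r^h$ as operators on $L_2(0,2^t)$.

Fix $x\in[0,1)$ and a trigonometric polynomial $P$ of degree $L$. We have $f_h\le f_0$ almost everywhere. By stationarity, for $L<i<2^t-L$ the variance $\tilde R_t(i+x,i+x)$ is at most \eqref{eq:pred} with $f_0$ in place of $f_h$. Also, the diagonal of $\tilde R_t$ is uniformly bounded by Lemma~\ref{lem:schatten}. Step 1 therefore gives
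\[
\limsup_{t\to\infty}2^{-t}\sum_{0\le i<2^t}\tilde R_t(i+x,i+x)\le\check r^0(x,x).
\]
By the reverse Fatou lemma, $\limsup2^{-t}\tr\tilde R_t\le\int r_0^0$. The trace of $\check r^h$ on $(0,2^t)$ is $2^t\int r_0^h$, and $\int r_0^h\to\int r_0^0$. So the positive operator $\tilde R_t-\check r^h$ has trace norm $o(2^t)$.

\textit{Step 3: one dimension.} Here we use the algebra with $d=1$, $\eta=t$ and $N=2^t$. Choose a symbol $a$ with integer indices such that $\sum_l\|r_l^0-a_l\|_{L_2}^2<\epsilon^3$. By Poisson summation, the dilated kernel of $\Op_t(a)$ is $\sum_{k\in\Z}\check a(x,y+2^tk)$. Since $|\check a(x,y)|\lesssim(1+|x-y|)^{-2}$, the terms with $k\ne0$ have total Hilbert--Schmidt norm $O(1)$ on $(0,2^t)$. By \eqref{eq:planch} and Steps 1 and 2, $2^{2st}R_t-\Op_t(a)$ is $2\epsilon$-small.

In the periodic model, observing the process on $2^{-t}\Z$ amounts to observing the sum of its Fourier coefficients over each residue class modulo $2^t$. So $2^{2st}R_t^\circ$ is given by \eqref{eq:op} with $r^0$ in place of $a$. Therefore $2^{-t}\|2^{2st}R_t^\circ-\Op_t(a)\|_2^2$ is a Riemann sum for $\int\sum_l|r_l^0-a_l|^2$. It converges, by \eqref{eq:rbound} and continuity of the integrand off $\Z$. Hence $2^{2st}R_t^\circ-\Op_t(a)$ is $\epsilon$-small.

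Thus $2^{2st}R_t$ and $2^{2st}R_t^\circ$ are equivalent elements of $\cA$. By the shift rule in \eqref{eq:calculus}, so are the tame sequences $2^{2st}A_t$ and $2^{2st}A_t^\circ$. For each $\epsilon\in(0,1)$, Lemma~\ref{lem:algebra}(b) now gives a symbol $b$ and a number $t_0$ such that
\begin{equation}\label{eq:oned}
\|2^{2st}A_t-\Op_t(b)\|_1+\|2^{2st}A_t^\circ-\Op_t(b)\|_1\le\epsilon2^t\qquad(t\ge t_0).
\end{equation}

\textit{Step 4: tensor products.} Fix $i\in\Z$. In each summand of $B_{\eta+i}/\lambda_{\eta+i}$, replace the factors $2^{2st_j}A_{t_j}$ by $\Op_{t_j}(b)$, one at a time. Recall that $\|2^{2st}A_t\|_1\lesssim2^t$. By \eqref{eq:oned}, the error in trace norm is $O(\epsilon2^\eta)$ when $\min_jt_j\ge t_0$, with a constant independent of $b$. The other summands contribute $o(N)$ in total. After a shift of $t_1$ by $i$, the resulting sum lies in $\cE$ up to rank $o(N)$. The same sum approximates the periodic layer. So $B_{\eta+i}/\lambda$ and $B^\circ_{\eta+i}/\lambda$ are equivalent elements of $\cA$.

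In both models, the layers with $\ell<\eta-m$ have total rank $O(2^{-m}N)$. By Lemma~\ref{lem:schatten}, those with $\ell>\eta+m$ have total trace $O(m^{d-1}2^{-2\nu m}\lambda N)$. Letting $m\to\infty$ in \eqref{eq:layers} completes the proof.
\end{proof}

\subsection{Rate of convergence}

From now on $d\ge2$. For $m\ge1$, fix a continuous function $\chi_m:\R\to[0,1]$ that equals one on $[\lambda_m,\lambda_m^{-1}]$ and vanishes outside $(\lambda_{m+1},\lambda_{m+1}^{-1})$. Let $G_m=\chi_m(K/\lambda)G$, and let $\Sigma_m$ be its covariance. Call a random function $Y$, coupled with $Z$ in any way, \textit{admissible} if $\E\langle Y,u\rangle^2\le\langle Ku,u\rangle$ for all real $u\in L_2$. Both members of any coupling $(Z,Y)$ are admissible.

\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item[(a)] There are numbers $\delta_m\to0$ such that, for all $\eta>m$ and all admissible $Y$,
\[
\|G-G_m\|_*\le\delta_m\sigma,\qquad\E|\langle Y,G-G_m\rangle|\le\delta_m\sigma^2.
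\]
\item[(b)] For fixed $m$, $\Sigma_m/\lambda$ is a tame element of $\cA$, and $w_m=\lim_\eta\|G_m\|_*/\sigma$ exists.
\item[(c)] The limit $w=\lim_mw_m$ exists, is positive, and depends only on $\nu$ and $d$. In both models $\tr\Sigma/\sigma^2\to w^2$. Moreover, $\Sigma(x,x)^{1/2}/\sigma\to w$ in $L_r(\Omega)$ for every $r<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only eigenvalues $\mu_i>\lambda_{\eta-m}$ and $\mu_i\le\lambda_{\eta+m}$ contribute to $G-G_m$. By \eqref{eq:proj}, the first group has $k\lesssim2^{-m}N$ members, and the second has sum $O(2^{-2\nu m}\sigma^2)$. Summing over these two groups, we have
\[
\|G-G_m\|_*^2\le\sum_i\Sigma_{ii},\qquad\E|\langle Y,G-G_m\rangle|\le\sum_i(\mu_i\Sigma_{ii})^{1/2}.
\]
On the second group, use $\Sigma_{ii}\le4\mu_i$. On the first group, the two sums are at most $\sqrt k\,\|\Sigma\|_2$ and $(k\tr K\Sigma)^{1/2}$. By Lemmas~\ref{lem:transport}(b) and \ref{lem:schatten}, both are at most $\sqrt k\,\|D\|_2\lesssim2^{-m/2}\sigma^2$. The argument applies to both models.

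(b) Write $\chi=\chi_m(K/\lambda)$. Tameness follows from $\Sigma_m\le4\chi^2K$ and \eqref{eq:proj}. Since $\Sigma=K+\hat K-TK-KT$,
\[
\Sigma_m=\chi(K+\hat K)\chi-(\chi K^{-1/2})M(K^{1/2}\chi)-(\chi K^{1/2})M(K^{-1/2}\chi).
\]
The functions $u^{\pm1/2}\chi_m(u)$ are continuous and vanish near zero. So $\Sigma_m/\lambda$ is obtained from $K/\lambda$ and $\hat K/\lambda$ by the operations in Lemma~\ref{lem:algebra}(a). By Lemma~\ref{lem:member}, it lies in $\cA$ and is equivalent to its periodic counterpart. By Lemma~\ref{lem:algebra}(b) and (c), $\Sigma_m(x,x)/\sigma^2$ converges in $L_1$ to a constant $w_m^2$, which is the same for both models.

(c) The $L_2$ distance between $\Sigma(x,x)^{1/2}$ and $\Sigma_m(x,x)^{1/2}$ is at most $\|G-G_m\|_*\le\delta_m\sigma$. Hence $(w_m)$ is a Cauchy sequence, and $\Sigma(x,x)^{1/2}/\sigma\to w$ in $L_2$ in both models. The periodic model involves only $\nu$ and $d$, so $w$ depends on nothing else.

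For positivity we use the periodic model, where $\rank T\le c_1N$ for some $c_1$. The boxes $\{k\in\Z^d:2^{t_j-1}\le|k_j|<2^{t_j}\text{ for all }j\}$ with $|\bt|=\eta+i$ supply asymptotically $2^iN$ eigenvalues that are at least $\lambda_{\eta+i}$. Fix $i$ with $2^i>c_1+1$, and let $P$ project onto the range of $T$. For large $\eta$, $\tr\Sigma\ge\tr K^\circ(I-P)\ge N\lambda_{\eta+i}$. So $w>0$.

It remains to bound $\Sigma(x,x)/\sigma^2$ in $L_r$ for each fixed integer $r$. Split $\Sigma$ spectrally as $\sum_{j\ge0}\Sigma^{(j)}$. Here $\Sigma^{(0)}$ carries the eigenvalues up to $\lambda$, and $\Sigma^{(j)}$ those in $(2^{j-1}\lambda,2^j\lambda]$. Lemma~\ref{lem:diag} gives $\Sigma^{(j)}(x,x)\lesssim2^j\sigma^2$. For $j\ge1$,
\[
\tr\Sigma^{(j)}\le(2^{j-1}\lambda)^{-r}\|\Sigma\|_{r+1}^{r+1}\lesssim2^{-jr}\sigma^2.
\]
Therefore $\int\Sigma^{(j)}(x,x)^rdx\lesssim2^{-j}\sigma^{2r}$, and the $L_r$ norms sum to $O(\sigma^2)$.
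\end{proof}

The next lemma is the step that handles non-Gaussian couplings.

\begin{lemma}\label{lem:correct}
Fix $m$ with $w_m>0$, and put $U=G_m/(w_m\sigma)$. Fix $\epsilon>0$ and an odd Lipschitz function $\phi_0$ with $\E\zeta\phi_0(\zeta)=0$. For all large $\eta$ there is a random function $\psi$, determined by $Z$, such that $\|\psi\|_{L_\infty}\le\epsilon$ and
\[
\E|\langle Y,\phi_0(U)-\psi\rangle|\le\epsilon\sigma\qquad\text{for every admissible }Y.
\]
\end{lemma}

\begin{proof}
\textit{Step 1.} We show that all deterministic orthogonal projections $P$ of rank $O(N)$ satisfy
\begin{equation}\label{eq:escape}
\|P\phi_0(U)\|_*\to0.
\end{equation}
Let $C=\Sigma_m/(w_m^2\lambda N)$ be the covariance of $U$. By Lemmas~\ref{lem:flat}(b) and \ref{lem:algebra}(c),
\begin{equation}\label{eq:C}
\|C\|\lesssim1/N,\qquad C(x,x)\to1\text{ in }L_1,\qquad N\iint\min\{C(x,y)^2,C(x,y)^4\}\,dx\,dy\to0.
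\end{equation}
Put $\tilde U(x)=U(x)/C(x,x)^{1/2}$ where $C(x,x)\ge\frac12$, and $\tilde U(x)=0$ elsewhere. Then $\|U-\tilde U\|_*\to0$, so it suffices to prove \eqref{eq:escape} for $\tilde U$. The Hermite expansion of $\phi_0$ has no terms of degree below three. By Mehler's formula, the covariance $C'$ of $\phi_0(\tilde U)$ satisfies $|C'(x,y)|\lesssim\min\{1,|C(x,y)|^3\}$. So $N\|C'\|_2^2\to0$ by \eqref{eq:C}, and $\tr PC'\le(\rank P)^{1/2}\|C'\|_2\to0$.

\textit{Step 2: the correction.} Let $L$ be a large integer and let $\eta>L$. Implied constants below do not depend on $L$ or $j$. Let $J$ be the largest integer with $\eta-L-6J\ge1$, and put $P_j=\Pi_{\eta-L-6j}$ for $0\le j\le J$. Let $\clip_j$ denote pointwise truncation to the interval $[-\epsilon2^{-j-1},\epsilon2^{-j-1}]$. Define
\[
\rho_0=\phi_0(U),\qquad\rho_{j+1}=\rho_j-\clip_j(P_j\rho_j),\qquad\rho=\rho_{J+1},\qquad\psi=\rho_0-\rho.
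\]
Then $\|\psi\|_{L_\infty}\le\epsilon$.

The map $U\mapsto\rho_j$ is odd, and is Lipschitz on $L_2$ with constant $O(2^j)$. By \eqref{eq:proj}, $P_j(x,x)\lesssim2^{-L-6j}N$. So for each $x$, the functional $U\mapsto(P_j\rho_j)(x)$ has mean zero and squared Lipschitz constant $O(2^{-L-4j}N)$. Fix an integer $k\ge2(6\nu+1)$. Gaussian concentration and $\|C\|\lesssim1/N$ give $\E|(P_j\rho_j)(x)|^{2k+2}\lesssim2^{-(k+1)(L+4j)}$. Since $(|u|-a)_+^2\le|u|^{2k+2}a^{-2k}$ for $a>0$, we obtain
\[
\tau_j:=\|P_j\rho_j-\clip_j(P_j\rho_j)\|_*\lesssim2^{-(6\nu+1)(L+j)}.
\]
By construction $\|P_j\rho_{j+1}\|_*\le\tau_j$. The projections decrease with $j$, so for $j<J$,
\[
\|\rho_{j+2}-\rho_{j+1}\|_*\le\|P_{j+1}\rho_{j+1}\|_*\le\tau_j.
\]
Summing these bounds gives
\begin{equation}\label{eq:low}
\|P_j\rho\|_*\lesssim2^{-(6\nu+1)(L+j)},\qquad\|\psi\|_*\le\|P_0\rho_0\|_*+O(2^{-(6\nu+1)L}).
\end{equation}
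For fixed $L$, \eqref{eq:escape} then yields $\|\Pi_{\eta+L}\rho\|_*\le o(1)+O(2^{-(6\nu+1)L})$. Also $\|\rho\|_*=O(1)$.

\textit{Step 3: pairing with $Y$.} Put $P_{J+1}=0$, and decompose
\[
I=(I-\Pi_{\eta+L})+(\Pi_{\eta+L}-P_0)+\sum_{j=0}^J(P_j-P_{j+1}).
\]
By \eqref{eq:proj}, the corresponding parts of an admissible $Y$ have $\|\cdot\|_*$ norms $O(2^{-\nu L}\sigma)$, $O(2^{\nu L}\sigma)$ and $O(2^{\nu(L+6j)}\sigma)$. For $j=J$, this follows instead from $\|Y\|_*\lesssim1\lesssim2^{\nu\eta}\sigma$ and $L+6J\ge\eta-6$. Applying Cauchy--Schwarz to each part and using Step 2, we get
\[
\sigma^{-1}\E|\langle Y,\rho\rangle|\lesssim2^{-\nu L}+2^{-L}+2^{\nu L}o(1),
\]
uniformly in $Y$. Choose first $L$ and then $\eta$ large.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\nu>0$ and $d\ge2$. Let $Z$ be the product Mat\'ern GP of Section~\ref{sec:back}, and let $\hat Z$ be its inducing points approximation on the sparse grid $\cU(\eta,d)$ of size $n$. There is $w_{\nu,d}\in(0,\infty)$, depending only on $\nu$ and $d$, such that for all $p,q\in[1,\infty)$,
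\[
\lim_{\eta\to\infty}\frac{W_{p,q}(Z,\hat Z)}{\cR(n)}=\lim_{\eta\to\infty}\frac{(\E\|Z-TZ\|_{L_q}^p)^{1/p}}{\cR(n)}=\gamma_q\,w_{\nu,d},
\]
where $\cR(n)$ is given by \eqref{eq:rate}.
\end{theorem}

\begin{proof}
Let $w_{\nu,d}$ be the number $w$ of Lemma~\ref{lem:flat}. In our normalization, $\cR(n)$ may be replaced by $\sigma$.

\textit{Upper bound.} We have $\iint\Sigma(x,y)^2dx\,dy\le\|D\|_2^2\lesssim\sigma^4/N$. Together with Lemma~\ref{lem:flat}(c), this shows that the covariance matrix of $(G(x),G(y))/\sigma$ tends to $w^2I_2$ in measure on $\Omega^2$, with entries bounded in every $L_r$, $r<\infty$. By Fubini's theorem and uniform integrability,
\[
\E\|G/\sigma\|_{L_q}^{q}\to(\gamma_qw)^q,\qquad\E\|G/\sigma\|_{L_q}^{2q}\to(\gamma_qw)^{2q}.
\]
So $\|G\|_{L_q}/\sigma\to\gamma_qw$ in probability. For fixed $r\ge q$, $\E\|G\|_{L_q}^r\le\gamma_r^r\int\Sigma(x,x)^{r/2}dx\lesssim\sigma^r$. Hence $(\E\|G\|_{L_q}^p)^{1/p}/\sigma\to\gamma_qw$. Since $(Z,TZ)$ is a coupling, $\limsup W_{p,q}/\sigma\le\gamma_qw$.

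\textit{Lower bound.} It suffices to treat $p=1$. Let $q'$ be conjugate to $q$, and fix $0<\epsilon<\gamma_q$. Approximate $\sgn(u)|u/\gamma_q|^{q-1}$ by functions of smaller modulus. This gives a bounded odd Lipschitz function $\phi$ such that $\phi(\zeta)$ has $L_{q'}$ norm at most one and $c:=\E\zeta\phi(\zeta)\ge\gamma_q-\epsilon$. Fix $m$ with $w_m>0$. Let $U$ and $\psi$ be given by Lemma~\ref{lem:correct} for $\phi_0(u)=\phi(u)-cu$. For every coupling $(Z,Y)$, Lemmas~\ref{lem:correct}, \ref{lem:flat}(a) and \ref{lem:transport}(a) give
\begin{equation}\label{eq:dual}
\E\langle Z-Y,\phi(U)-\psi\rangle\ge c\,\E\langle Z-Y,U\rangle-2\epsilon\sigma\ge c\,\frac{\tr\Sigma-2\delta_m\sigma^2}{w_m\sigma}-2\epsilon\sigma.
\end{equation}

Let $\mathcal B$ be the event $\|\phi(U)\|_{L_{q'}}>1+\epsilon$. If $q=1$, it is empty. If $q>1$, the functional $u\mapsto\int|\phi(u)|^{q'}$ is Lipschitz on $L_2$. By \eqref{eq:C}, its mean at $U$ tends to $\E|\phi(\zeta)|^{q'}\le1$. Gaussian concentration then gives $\mathbb P(\mathcal B)\le2e^{-c'N}$ for some $c'>0$ and all large $\eta$. Use H\"older's inequality off $\mathcal B$ and Cauchy--Schwarz on $\mathcal B$. The left side of \eqref{eq:dual} is at most
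\[
(1+2\epsilon)\,\E\|Z-Y\|_{L_q}+(\sup|\phi|+\epsilon)\,\|Z-Y\|_*\,\mathbb P(\mathcal B)^{1/2}.
\]
Since $\|Z-Y\|_*\le2(\tr K)^{1/2}$, the last term is $o(\sigma)$ uniformly over couplings. Therefore
\[
(1+2\epsilon)\liminf_{\eta\to\infty}\frac{W_{1,q}}\sigma\ge c\,\frac{w^2-2\delta_m}{w_m}-2\epsilon.
\]
Let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{The leading constant}

\begin{theorem}\label{thm:const}
Let $\nu>0$ and $d\ge2$, and define $\alpha_\nu,\beta_\nu,H_{\nu,d}$ by \eqref{eq:alpha}--\eqref{eq:H}. Then $0<\beta_\nu<\alpha_\nu$, and there is $c'_\nu>0$, depending only on $\nu$, such that
\[
\frac{c'_\nu\,\beta_\nu^d}{d}\le\frac{H_{\nu,d}}4\le w_{\nu,d}^2\le H_{\nu,d}\le\frac{\beta_\nu^d}{4^\nu-1}.
\]
For all $p,q\in[1,\infty)$, the kriging coupling satisfies
\[
\big(\E\|Z-\hat Z\|_{L_q}^p\big)^{1/p}\sim\gamma_q\Big(\frac{\alpha_\nu^d}{4^\nu-1}\Big)^{1/2}\cR(n).
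\]
Consequently \eqref{eq:gap} holds.
\end{theorem}

\begin{proof}
In Steps 1 to 3 we work in the periodic model and omit the superscript $\circ$.

\textit{Step 1: univariate limits.} Write $R_t=K_0^{1/2}Q_tK_0^{1/2}$, where the $Q_t$ are decreasing orthogonal projections. Put $\Delta_t=Q_{t-1}-Q_t$ and $z=\frac12+\ii\theta$, and let
\[
b_{t,u}(\theta)=2^{\nu(t+u)}\|\Delta_tK_0^z\Delta_u\|_2^2.
\]
The squared norm is at most $\min\{\tr A_t,\tr A_u\}$. So, uniformly in $\theta$,
\begin{equation}\label{eq:bdecay}
0\le b_{t,u}(\theta)\lesssim2^{-\nu|t-u|}.
\end{equation}

Let $u=t+k$ with $t\ge1$ and $k\ge0$. The residue classes modulo $2^u$ are the sets $2^u(\xi+\Z)$ with $\xi\in2^{-u}\Z\cap[0,1)$. Both $K_0$ and $Q_u$ are block diagonal with respect to them. Let $y=(f(\xi+l)^{1/2})_l$. The block of $Q_u$ is $I-yy^\top/F_1(\xi)$, and the compression of $Q_t$ to the same class is $I-yy^\top/(2^{2sk}F_1(2^k\xi))$. Multiplying out $\tr(Q_tK_0^zQ_uK_0^{\bar z})$ gives
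\[
\|Q_tK_0^zQ_u\|_2^2=2^{-2su}\sum_\xi\left[F_1(\xi)-\frac{F_2(\xi)}{F_1(\xi)}-\frac{F_1(\xi)F_2(\xi)-|F_{3/2+\ii\theta}(\xi)|^2}{2^{2sk}F_1(\xi)F_1(2^k\xi)}\right].
\]
Each bracket is a positive multiple of a squared norm, so it is nonnegative. By Cauchy--Schwarz it is at most $F_1-F_2/F_1=\sum_lr_0^0(\xi+l)$, which is bounded by \eqref{eq:rbound}. It is also continuous off a finite set. So the Riemann sums converge, and $0\le J_k(\theta)\le\alpha_\nu/(4^\nu-1)$. Transposition shows that the left side is symmetric in $t$ and $u$. Thus, for every $k\in\Z$,
\[
\lim_{t\to\infty}2^{\nu(2t+k)}\|Q_tK_0^zQ_{t+k}\|_2^2=v_k:=2^{-\nu|k|}\Big(\frac{\alpha_\nu}{4^\nu-1}-J_{|k|}(\theta)\Big).
\]
The trace above is linear in each of $Q_t$ and $Q_u$, so
\[
b_{t,t+k}(\theta)\to g_k(\theta):=(4^\nu+1)v_k-2^\nu(v_{k-1}+v_{k+1}).
\]
By \eqref{eq:bdecay}, $0\le g_k(\theta)\lesssim2^{-\nu|k|}$. The identity $\sum_k2^{-\nu|k|}e^{\ii k\varphi}=(4^\nu-1)/|2^\nu-e^{\ii\varphi}|^2$ shows that $\sum_kg_k(\theta)e^{\ii k\varphi}=g(\theta,\varphi)$.

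\textit{Step 2: the limit of $\cH$.} We have $D=K^{1/2}QK^{1/2}$ with $Q=\sum_{|\bt|>\eta}\bigotimes_j\Delta_{t_j}$. For $a,b>0$, the Fourier transform of $1/\cosh$ gives
\[
\frac{2ab}{a+b}=\int_\R a^zb^{\bar z}\,\frac{d\theta}{\cosh\pi\theta}.
\]
Since $\sum_{i,j}(\mu_i\mu_j)^{1/2}|Q_{ij}|^2\le\tr K$, Fubini's theorem yields $\cH=\int\|QK^zQ\|_2^2\,d\theta/\cosh\pi\theta$. By orthogonality,
\[
\frac{\|QK^zQ\|_2^2}{\sigma^2}=\sum_{i,i'\ge1}2^{-\nu(i+i')}\sum_{k_1+\dots+k_d=i'-i}\ \frac{(d-1)!}{\eta^{d-1}}\sum_{|\bt|=\eta+i}\ \prod_{j=1}^db_{t_j,t_j+k_j}(\theta),
\]
where $k_j\in\Z$ and $b_{t,u}=0$ for $u<1$. The normalized sum over $\bt$ tends to $\prod_jg_{k_j}(\theta)$. By \eqref{eq:bdecay}, it is $O(i^{d-1}2^{-\nu\sum_j|k_j|})$. Dominated convergence gives
\begin{equation}\label{eq:walk}
\frac{\cH}{\sigma^2}\to\frac1{4^\nu-1}\int_\R\sum_{k\in\Z}2^{-\nu|k|}g_k^{*d}(\theta)\,\frac{d\theta}{\cosh\pi\theta}=H_{\nu,d}.
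\end{equation}
Here $g^{*d}$ is the $d$-fold convolution of the sequence $(g_k)$, and the equality is Parseval's identity. Lemmas~\ref{lem:transport}(c) and \ref{lem:flat}(c) now give $H_{\nu,d}/4\le w_{\nu,d}^2\le H_{\nu,d}$.

\textit{Step 3: dependence on $d$.} For $\xi\notin\Z$, put $x_l=f(\xi+l)$ and $u_{ll'}=\log(x_l/x_{l'})$. Then
\[
F_1F_2-|F_{3/2+\ii\theta}|^2=\sum_{l,l'}(x_lx_{l'})^{3/2}\big(\cosh(u_{ll'}/2)-\cos\theta u_{ll'}\big).
\]
Since $0\le1-\cos\theta u\le4\theta^2(\cosh(u/2)-1)$, we get $0<J_k(0)\le J_k(\theta)\le(1+4\theta^2)J_k(0)$. By \eqref{eq:g}, it follows that $\beta_\nu<\alpha_\nu$ and
\begin{equation}\label{eq:gtheta}
\beta_\nu-4(\alpha_\nu-\beta_\nu)\theta^2\le g(\theta,0)\le\beta_\nu.
\end{equation}
The sum over $k$ in \eqref{eq:walk} is at most $g(\theta,0)^d$, and $\int d\theta/\cosh\pi\theta=1$. So $H_{\nu,d}\le\beta_\nu^d/(4^\nu-1)$. As $\beta_\nu=\sum_kg_k(0)\ge0$ and $w_{\nu,d}>0$, this also shows $\beta_\nu>0$.

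For the lower bound, all constants depend only on $\nu$. Define $\theta_0>0$ by $8(\alpha_\nu-\beta_\nu)\theta_0^2=\beta_\nu$, and let $|\theta|\le\theta_0/\sqrt d$. By \eqref{eq:gtheta}, $g(\theta,0)\ge\beta_\nu/2$ and $g(\theta,0)^d\ge\beta_\nu^d/2$. Let $(X_m)$ be the symmetric random walk from zero with step probabilities $g_k(\theta)/g(\theta,0)$. Its steps have uniformly bounded variance. By Chebyshev's inequality, half of the mass of $X_m$ lies on $O(\sqrt m)$ integers. Hence $\mathbb P(X_{2m}=0)=\sum_k\mathbb P(X_m=k)^2\gtrsim m^{-1/2}$. It follows that
\[
\sum_k2^{-\nu|k|}g_k^{*d}(\theta)=g(\theta,0)^d\,\E2^{-\nu|X_d|}\ge\tfrac12\beta_\nu^d\;\mathbb P(X_{2\lfloor d/2\rfloor}=0)\,\E2^{-\nu|X_1|}\gtrsim\frac{\beta_\nu^d}{\sqrt d}.
\]
Integrating over $|\theta|\le\theta_0/\sqrt d$ gives $H_{\nu,d}\gtrsim\beta_\nu^d/d$.

\textit{Step 4: the kriging coupling.} Replace $G$ by $Z-\hat Z$ and $\Sigma$ by $D$. We have $D\le K$ and the bounds of Lemma~\ref{lem:schatten}. By Lemma~\ref{lem:member}, $\chi_m(K/\lambda)(D/\lambda)\chi_m(K/\lambda)$ lies in $\cA$ and is equivalent to its periodic counterpart. These are the only properties used for the first bound of Lemma~\ref{lem:flat}(a), for the convergence statements of Lemma~\ref{lem:flat}(b) and (c), and for the upper bound in Theorem~\ref{thm:main}. Those arguments therefore give
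\[
\big(\E\|Z-\hat Z\|_{L_q}^p\big)^{1/p}/\sigma\to\gamma_q\bar w,\qquad\bar w^2=\lim_{\eta\to\infty}\tr D^\circ/\sigma^2.
\]
Riemann sums give $4^{\nu t}\tr R_t^\circ\to\int r_0^0=\alpha_\nu/(4^\nu-1)$, so $4^{\nu t}\tr A_t^\circ\to\alpha_\nu$. Summing $\prod_j\tr A^\circ_{t_j}$ over $|\bt|>\eta$ yields $\bar w^2=\alpha_\nu^d\sum_{i\ge1}4^{-\nu i}=\alpha_\nu^d/(4^\nu-1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Addy and Teckentrup(2026)]{AT26}
Addy, E.~J. and Teckentrup, A.~L. (2026). Asymptotic and pre-asymptotic convergence of sparse grids for anisotropic kernel interpolation. arXiv:2604.10872.

\bibitem[Bilyk et~al.(2026)]{BNU26}
Bilyk, D., Neumayer, S., and Ullrich, T. (2026). The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.

\bibitem[Chen and Fang(2004)]{CF04}
Chen, G. and Fang, G. (2004). Probabilistic and average widths of multivariate Sobolev spaces with mixed derivative equipped with the Gaussian measure. \emph{Journal of Complexity}, 20.

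\bibitem[Chen and Tuo(2024)]{CT24}
Chen, H. and Tuo, R. (2024). Gaussian processes sampling with sparse grids under additive Schwarz preconditioner. arXiv:2408.00206.

\bibitem[Dowson and Landau(1982)]{DL82}
Dowson, D. and Landau, B. (1982). The Fr\'echet distance between multivariate normal distributions. \emph{Journal of Multivariate Analysis}, 12.

\bibitem[Garoni and Serra-Capizzano(2017)]{GS17}
Garoni, C. and Serra-Capizzano, S. (2017). \emph{Generalized Locally Toeplitz Sequences: Theory and Applications}, volume I. Springer.

\bibitem[Gelbrich(1990)]{G90}
Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Mathematische Nachrichten}, 147.

\bibitem[Gozlan et~al.(2025)]{GLS25}
Gozlan, N., Le~Gouic, T., and Samson, P.-M. (2025). On the quadratic barycentric transport problem. arXiv:2509.04935.

\bibitem[Griebel et~al.(2025)]{GHM25}
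Griebel, M., Harbrecht, H., and Multerer, M. (2025). Kernel interpolation on generalized sparse grids. arXiv:2505.12282.

\bibitem[Karol' et~al.(2008)]{KNN08}
Karol', A., Nazarov, A., and Nikitin, Y. (2008). Small ball probabilities for Gaussian random fields and tensor products of compact operators. \emph{Transactions of the American Mathematical Society}, 360.

\bibitem[Kressner et~al.(2020)]{KLMU20}
Kressner, D., Latz, J., Massei, S., and Ullmann, E. (2020). Certified and fast computations with shallow covariance kernels. arXiv:2001.09187.

\bibitem[Lyubarskii and Vershynin(2010)]{LV10}
Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. \emph{IEEE Transactions on Information Theory}, 56.

\bibitem[Nobile et~al.(2018)]{NTW18}
Nobile, F., Tempone, R., and Wolfers, S. (2018). Sparse approximation of multilinear problems with applications to kernel-based methods in UQ. \emph{Numerische Mathematik}, 139.

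\bibitem[Plumlee(2014)]{P14}
Plumlee, M. (2014). Fast prediction of deterministic functions using sparse grid experimental designs. \emph{Journal of the American Statistical Association}, 109.

\bibitem[Qui\~nonero-Candela and Rasmussen(2005)]{QR05}
Qui\~nonero-Candela, J. and Rasmussen, C.~E. (2005). A unifying view of sparse approximate Gaussian process regression. \emph{Journal of Machine Learning Research}, 6.

\bibitem[Rahimi and Recht(2007)]{RR07}
Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems}, 20.

\bibitem[Rieger and Wendland(2017)]{RW17}
Rieger, C. and Wendland, H. (2017). Sampling inequalities for sparse grids. \emph{Numerische Mathematik}, 136.

\bibitem[Ritter(2000)]{R00}
Ritter, K. (2000). \emph{Average-Case Analysis of Numerical Problems}. Lecture Notes in Mathematics 1733. Springer.

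\bibitem[Stein(1999)]{S99}
Stein, M.~L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.

\bibitem[Stein(2002)]{S02}
Stein, M.~L. (2002). The screening effect in kriging. \emph{Annals of Statistics}, 30.

\bibitem[Teckentrup(2020)]{T20}
Teckentrup, A.~L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 8.

\bibitem[Wasilkowski and Wo\'zniakowski(1995)]{WW95}
Wasilkowski, G.~W. and Wo\'zniakowski, H. (1995). Explicit cost bounds of algorithms for multivariate tensor product problems. \emph{Journal of Complexity}, 11.

\bibitem[Wilson et~al.(2020)]{W20}
Wilson, J., Borovitskiy, V., Terenin, A., Mostowsky, P., and Deisenroth, M. (2020). Efficiently sampling functions from Gaussian process posteriors. In \emph{International Conference on Machine Learning}.

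\end{thebibliography}
\end{document}
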